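# Nonparametric inference on McKean–Vlasov models from a single particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles on the $d$-dimensional torus are carried by the velocity field $F*\mu_t-\nabla\log\mu_t$ of a McKean–Vlasov equation. Neither the interaction kernel $F$ nor the initial density $\mu_0$ is known. We show that one particle is enough to recover both. For every $\mu_0$ without translation symmetry, and almost every Sobolev kernel whose attractive part is below an explicit threshold, a single trajectory on an arbitrarily short time interval determines $(F,\mu_0)$. When a fixed number of particles is observed at $M$ times, least squares estimates $F$ at a polynomial rate in $M$ from exact positions, and at a logarithmic rate from noisy ones. We also prove that the Fourier coefficients of $\mu_t$ generically do not vanish, which deconvolution methods have had to assume.

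## 1 Introduction

### 1.1 Motivation and related work

The McKean–Vlasov equation

$$\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=F*\mu_t-\nabla\log\mu_t, \tag{1}$$

governs the density of a large population that diffuses and interacts through a force $F$. It can be realized by stochastic particles, or by deterministic ones that follow $v_t$. The second description is known as the probability flow (Boffi and Vanden-Eijnden, 2023).

Monteiro and Oliveira (2026) posed the problem of estimating $F$ from $N$ deterministic trajectories. They estimate $v_t$ and $\nabla\log\mu_t$ by kernel smoothing and then deconvolve. Their estimator is consistent as $N\to\infty$ and the time step tends to zero, provided that no Fourier coefficient of $\mu_{t^*}$ vanishes at the chosen time $t^*$ (their Assumption 4). They leave open both the rate of convergence and the validity of this assumption.

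Conditions of this kind also appear for stochastic particles (Della Maestra and Hoffmann, 2022; Yao et al., 2022; Amorino et al., 2024). On the torus, Nickl et al. (2025) obtain polynomial rates from noisy space-time measurements of the density. They need a known $\mu_0$ whose Fourier coefficients are all bounded below by a power of the frequency, and they use times close to zero. Castre and Nickl (2026) and Amorino et al. (2027) rely on the same short-time mechanism. It gives no information on frequencies that are absent from $\mu_0$. Pavliotis and Zanoni (2025) use one stochastic particle, observed for a long time, and learn from the invariant measure. In our setting that measure is uniform whatever $F$ is.

We show that in the deterministic model the number of particles need not grow at all. Moreover, the nonlinearity creates the frequencies that are missing from $\mu_0$.

Our starting point is the large-time expansion that Foias and Saut (1987) introduced for the Navier–Stokes equations, and that Hoang (2021) extended to Lagrangian trajectories. Reading eigenvalues off a time trace is classical for linear parabolic equations in one dimension (Pierce, 1979; see also Feizmohammadi, 2025). Here the equation and the observation are both nonlinear, the dimension is arbitrary, and the eigenvalues are mixed with all their sums.

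### 1.2 Setting

Let $\Pi^d=\mathbb R^d/2\pi\mathbb Z^d$, with Lebesgue measure normalized to mass one. The particles solve

$$\dot X^n_t=v_t(X^n_t),\qquad X_0^1,\dots,X_0^N\ \text{i.i.d. with density }\mu_0. \tag{2}$$

Thus they are tracers of the mean-field velocity, and $X^n_t$ has density $\mu_t$. We lift each path to $\mathbb R^d$, starting in $[0,2\pi]^d$.

Fix any window $I=[T_0,T]$ with $0<T_0<T$, and put $h=|I|/M$ and $t_j=T_0+jh$. The data are

$$Y_{j,n}=X^n_{t_j}+\sigma\epsilon_{j,n},\qquad 0\le j\le M,\quad 1\le n\le N, \tag{3}$$

where $\sigma\ge0$ and the $\epsilon_{j,n}$ are independent standard Gaussian vectors.

Fix $s>d/2+1$. We treat two spaces $\mathcal H$ of kernels.

* **General model.** $\mathcal H$ consists of all real vector fields in $H^s$ with mean zero.
* **Reciprocal model.** $\mathcal H$ consists of the fields $F=-\nabla W\in H^s$ with $W$ real and even.

### 1.3 Results and organization of the paper

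In the following statements, $\mu_0$ is any sufficiently regular positive density with no translation symmetry, for example $1+\frac1{2d}\sum_j\cos x_j$. Kernels satisfy a bound on their attractive part (Assumption 1), and "almost every" refers to a Gaussian measure with full support in $\mathcal H$.

**Theorem 1** (One particle suffices; informal). *In both models, for almost every $F$, the path of one particle on $I$ almost surely determines $(F,\mu_0)$ among all admissible pairs.*

**Theorem 2** (Rates; informal). *Let $N=1$ in the general model, and let $N$ be a sufficiently large constant in the reciprocal model. There is an explicit $\theta>0$ such that, for almost every $F$, the least squares estimator satisfies*

$$\|\hat F-F\|_{L^2}\le Ch^{\theta s}\quad(\sigma=0),\qquad \mathbb E\|\hat F-F\|^2_{L^2}\le C(\log M)^{-2\theta s}\quad(\sigma>0).$$

*In the reciprocal model any $\theta<1/(2d+1)$ is allowed, and $N=2^d$ suffices for weak interactions.*

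With noise and an analytic initial density such as the one above, no estimator does better than a power of $\log(NM)$ (Proposition 9). So observing polynomially many particles can improve only the power of the logarithm.

**Theorem 3** (Non-vanishing; informal). *In both models, for almost every $F$, Assumption 4 of Monteiro and Oliveira holds at all but countably many times $t^*$.*

The symmetry condition on $\mu_0$ is necessary for all three results. The constants in Theorem 2 depend on the true parameters and the initial positions. We do not claim that $\theta$ is optimal or that the estimator is cheap to compute.

Section 2 gives the assumptions and the estimator. Sections 3, 4 and 5 prove Theorems 3, 1 and 2, in that order. The regularity of $\mu_t$ is established in Section 6, and three elementary lemmas in Section 7.

**Notation.** The Fourier coefficients of $f$ are $f_k=\int f e^{-ik\cdot x}dx$. The letters $k,l,m,q$ denote nonzero frequencies. We write $\rho(t)=\mu_t-1$, $\|F\|_{H^s}^2=\sum|k|^{2s}|F_k|^2$ and $\|f\|_{A^j}=|\int f|+\sum|k|^j|f_k|$. The dot product is bilinear on $\mathbb C^d$. Constants $c,C>0$ may change from line to line.

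## 2 Construction of the estimator and assumptions

### 2.1 Assumptions

Put

$$p_k=F_k-ik,\qquad \lambda_k=ik\cdot p_k=|k|^2+ik\cdot F_k. \tag{4}$$

The $\lambda_k$ are the decay rates of (1) linearized at the uniform density, and we call them eigenvalues. In the reciprocal model, $\lambda_k=\lambda_{-k}=|k|^2(1+W_k)$ and $p_k=-ik\lambda_k/|k|^2$.

**Assumption 1.** The kernel belongs to the open convex set $\mathcal K\subset\mathcal H$ defined by

$$\kappa(F):=\sum_k\big(1-\operatorname{Re}\lambda_k/|k|^2\big)_+<1. \tag{5}$$

In the reciprocal model this reads $\sum_k(W_k)_-<1$. The repulsive and divergence-free parts of $F$ may be arbitrarily large. Since $k$ and $-k$ contribute equally to (5),

$$\operatorname{Re}\lambda_k>|k|^2/2,\qquad \big|\lambda_k-|k|^2\big|\le|k||F_k|\to0\quad(|k|\to\infty). \tag{6}$$

**Assumption 2.** $\mu_0$ is a positive probability density with $\|\mu_0\|_{A^2}<\infty$.

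A pair that satisfies Assumptions 1 and 2 is *admissible*. The last assumption is imposed only on the true density.

**Assumption 3.** No nonzero translation of $\Pi^d$ preserves $\mu_0$. Equivalently, $\{k:\rho_k(0)\neq0\}$ generates $\mathbb Z^d$.

This cannot be dropped. If $\mu_0$ has a period $y$, then so does $\mu_t$, and the coefficients $F_k$ with $e^{ik\cdot y}\ne1$ have no effect on any trajectory.

Fix $s_1>s+d/2$ and choose one $k$ from each pair $\pm k$. Let $\mathbb G$ be the law on $\mathcal H$ under which the following *coordinates* are independent centered Gaussians:

* in the general model, the real and imaginary parts of the components of $F_k$, with standard deviation $|k|^{-s_1}$;
* in the reciprocal model, the numbers $W_k$, with standard deviation $|k|^{-s_1-1}$.

"Almost every $F$" refers to $\mathbb G$.

We call $F$ *nonresonant* if $1$ and the eigenvalues are linearly independent over $\mathbb Q$. In the reciprocal model, $\lambda_k=\lambda_{-k}$ is always counted once. Almost every $F$ is nonresonant.

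### 2.2 Least squares estimator

For $B\ge2$, let $\Theta_B$ be the set of admissible pairs with

$$\|F\|_{H^s}\le B,\qquad \kappa(F)\le1-1/B,\qquad \|\mu_0\|_{A^2}\le B,\qquad \mu_0\ge1/B.$$

It is compact in $H^1\times A^1$. We define $(\hat F,\hat\mu_0)$ by minimizing

$$\sum_{j,n}|Y_{j,n}-\tilde X^n_{t_j}|^2$$

over all pairs $(\tilde F,\tilde\mu_0)\in\Theta_B$ and all their trajectories $\tilde X^n$ that start in $[0,2\pi]^d$. The criterion is continuous by Lemma 10, so a measurable minimizer exists. A tilde will always mark objects attached to a competing pair.

### 2.3 Large-time expansions

We record here the facts from Section 6 that are used throughout. In Fourier variables, (1) becomes

$$\dot\rho_k=-\lambda_k\rho_k+S_k,\qquad S_k=-\sum_{l+m=k}(ik\cdot F_l)\rho_l\rho_m, \tag{7}$$

$$v_t=\sum_kp_k\rho_k(t)e^{ik\cdot x}+\frac{\rho\nabla\rho}{1+\rho}. \tag{8}$$

By Lemma 10, $\rho$ and the trajectories are analytic in $t>0$. Moreover there are $a\in(0,1/4]$ and $T_1$, uniform on $\Theta_B$, such that

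$$\sum_k|k|^2e^{a|k|t}|\rho_k(t)|\le1\qquad(t\ge T_1). \tag{9}$$

Hence $X_t=x_\infty+O(e^{-at})$ for some point $x_\infty$. Since $X_t$ has density $\mu_t\to1$, the limit $x_\infty$ is uniformly distributed on $\Pi^d$.

Let $\Gamma$ be the set of sums of one or more eigenvalues, repetitions allowed, and $\Gamma_2$ the set of sums of two or more. A function has the *expansion* $\sum_\gamma P_\gamma(t)e^{-\gamma t}$, with polynomial $P_\gamma$, if for every $\Lambda$ the finitely many terms with $\operatorname{Re}\gamma\le\Lambda$ approximate it up to $O(e^{-\Lambda t})$. Its Laplace transform $\mathcal L[f](z)=\int_0^\infty e^{zt}f(t)\,dt$ then extends meromorphically to $\mathbb C$. The principal parts determine the $P_\gamma$, so expansions are unique.

By Lemma 11, $\rho_k$ and $\dot X$ have expansions with exponents in $\Gamma$. When $\lambda_k\notin\Gamma_2$, the coefficient of $e^{-\lambda_kt}$ in $\rho_k$ is a constant $\xi_k$. Put $\zeta_k=\xi_ke^{ik\cdot x_\infty}$. If the eigenvalues are independent over $\mathbb Q$, then

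$$\dot X_t\sim\sum_kp_k\zeta_ke^{-\lambda_kt}+\frac12\sum_{l,m}Q(l,m)\zeta_l\zeta_me^{-(\lambda_l+\lambda_m)t}+\cdots. \tag{10}$$

The omitted exponents are sums of at least three eigenvalues, and, with $k=l+m$,

$$Q(l,m)=ik-\frac{il\cdot p_m}{\lambda_m}p_l-\frac{im\cdot p_l}{\lambda_l}p_m-\frac{ik\cdot(F_l+F_m)}{\lambda_k-\lambda_l-\lambda_m}p_k. \tag{11}$$

The first and last terms are absent when $l+m=0$.

## 3 Non-vanishing of the Fourier coefficients

**Theorem 4** (All modes are excited). *Let $\mu_0$ satisfy Assumptions 2 and 3. In both models, for almost every $F\in\mathcal K$, we have $\xi_k\neq0$ for all $k$. In particular, there are only countably many times at which some Fourier coefficient of $\mu_t$ vanishes.*

*Proof.* By Lemma 11, $\xi_k$ is a holomorphic function of $F$ on a connected open set $\mathcal U_k$ of complex kernels. This set contains every $F\in\mathcal K$ with $\lambda_k\notin\Gamma_2$. Let $\mathcal Z$ be the set of $k$ for which $\xi_k\not\equiv0$.

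**Step 1: if $k\in\mathcal Z$, then $\xi_k\ne0$ almost everywhere.** At each real point of $\mathcal U_k$ the Taylor series of $\xi_k$ is nonzero. So some derivative $\partial_e^j\xi_k$, in the direction of a trigonometric polynomial $e\in\mathcal H$, is nonzero in a neighborhood of the point. In that neighborhood $\xi_k$ has countably many zeros on each line parallel to $e$. The conditional laws of $\mathbb G$ on these lines have densities. Fubini's theorem and a countable covering finish the step.

For the next two steps, fix $k$, write $n=|k|^2$, and let

$$F^w=-\nabla\big(2w\cos(k\cdot x)\big),\qquad w\ge0.$$

This kernel lies in $\mathcal K$ in both models. Its eigenvalues are $\lambda_{\pm k}=\lambda:=n(1+w)$ and otherwise integers. Hence $F^w\in\mathcal U_k$ for irrational $w$. For this kernel, $S_k=nw\,\overline{\rho_k}\,\rho_{2k}$.

**Step 2: if $\rho_k(0)\ne0$, then $k\in\mathcal Z$.** For the kernel $F^w$, the function $y=e^{\lambda t}\rho_k$ satisfies $|\dot y|\le nw|\rho_{2k}||y|$. Since $\rho_{2k}$ is integrable, $y$ has a nonzero limit, and this limit is $\xi_k$.

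**Step 3: if $l,m\in\mathcal Z$ and $k=l+m\ne0$, then $k\in\mathcal Z$.** By Step 2 we may assume that $\rho_k(0)=0$.

By Step 1 there is a nonresonant $F\in\mathcal K$ with $\xi_l\xi_m\ne0$ and $k\cdot(F_l+F_m)\ne0$. The coefficient of $e^{-(\lambda_l+\lambda_m)t}$ in $S_k$ is then nonzero, so $\rho_k\not\equiv0$. This remains true after deleting the modes $\pm k$ from $F$, because a solution with $\rho_{\pm k}\equiv0$ solves the equation for any values of $F_{\pm k}$. By continuity, it also remains true after deleting all sufficiently high modes. We obtain a trigonometric polynomial $F'\in\mathcal K$ with $F'_{\pm k}=0$ for which $\rho_k\not\equiv0$.

The solution for $\varepsilon F'$ is analytic in $\varepsilon\in[0,1]$ and equals the heat flow at $\varepsilon=0$. So its mode $\rho_k$ vanishes at $\varepsilon=0$ to some exact finite order $j\ge1$. This solution therefore satisfies the equation for $F^w+\varepsilon F'$ up to an error $O(\varepsilon^j)$. By Gronwall's inequality, the Taylor coefficients of order less than $j$ of the solution for $F^w+\varepsilon F'$ do not depend on $w$.

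Translate $\mu_0$ so that $b=\rho_{2k}(0)$ is real. This changes $\xi_k$ only by a phase. By (7), the coefficient $g$ of $\varepsilon^j$ in $\rho_k$, for the kernel $F^w+\varepsilon F'$, solves

$$\dot g=-\lambda g+nwb\,e^{-4nt}\,\bar g+\Phi,\qquad g(0)=0.$$

Here $\Phi$ is the coefficient of $\varepsilon^{j-1}$ in $-\sum_{l'+m'=k}(ik\cdot F'_{l'})\rho_{l'}\rho_{m'}$. It does not depend on $w$, and it is nonzero because $g\not\equiv0$ when $w=0$. Since $F'$ has finitely many modes, induction on the order in $\varepsilon$ shows that $\Phi$ is an exponential polynomial with positive integer exponents.

Take real or imaginary parts, whichever leaves a nonzero part $\varphi$ of $\Phi$. The corresponding part $y$ of $g$ satisfies

$$\frac{d}{dt}(\psi y)=-\lambda\psi y+\psi\varphi,\qquad \psi(t)=\exp\big(\pm wb\,e^{-4nt}/4\big).$$

The function $1/\psi$ is a power series in $e^{-4nt}$ with constant term $1$. So for irrational $w$, the coefficient of $e^{-\lambda t}$ in $y$ is

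$$\mathcal L[\psi\varphi](\lambda)=\sum_{r\ge0}\frac{(\pm wb/4)^r}{r!}\,\mathcal L[\varphi]\big(n(1+w)-4nr\big).$$

The right side is meromorphic in $w\in\mathbb C$. It has a pole where $n(1+w)$ equals the smallest exponent of $\varphi$, since only the term $r=0$ is singular there. Hence it is nonzero for some irrational $w>0$, and for this $w$ the transform $\mathcal L[g]$ has a pole at $\lambda$.

If $\xi_k$ vanished identically, Lemma 11(b) would make $\mathcal L[\rho_k](z)$ holomorphic near $(\varepsilon,z)=(0,\lambda)$. Its Taylor coefficient $\mathcal L[g]$ would then be regular at $\lambda$. Therefore $k\in\mathcal Z$.

**Conclusion.** The set $\mathcal Z\cup\{0\}$ is closed under addition and contains a symmetric generating set of $\mathbb Z^d$. So it equals $\mathbb Z^d$, and Step 1 gives the first claim. Each $\rho_k$ is then analytic on $(0,\infty)$ and not identically zero, which gives the second. ∎

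## 4 Identification from one trajectory

A competing pair need not be generic, so its eigenvalues could coincide and their contributions could cancel. The first step below rules this out by counting dimensions over $\mathbb Q$.

**Theorem 5** (Identification). *Let $(F,\mu_0)$ be admissible, with $F$ nonresonant and all $\xi_k\ne0$, and let $X$ be one of its trajectories. In the reciprocal model, assume also that*

$$\operatorname{Im}\zeta_k\ne0\ \text{ for all }k,\qquad \operatorname{Im}(\zeta_l\zeta_m)\neq0\ \text{ whenever }l+m\ne0. \tag{12}$$

*If a trajectory of an admissible pair $(\tilde F,\tilde\mu_0)$ of the same model agrees with $X$ on $I$, then $\tilde F=F$ and $\tilde\mu_0=\mu_0$.*

Since $x_\infty$ is uniform, (12) holds almost surely. Thus Theorems 4 and 5 give Theorem 1. In the general model every starting point works.

*Proof.* By analyticity the two trajectories agree for all $t>0$. They have the same limit $x_\infty$ and the same expansion.

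**Step 1: the competitor's eigenvalues are independent.** By (10), the coefficient of $e^{-\lambda_kt}$ in $\dot X$ is $p_k\zeta_k$ in the general model and $2ip_k\operatorname{Im}\zeta_k$ in the reciprocal model. It is nonzero, so $\lambda_k\in\tilde\Gamma$.

Let $V_n$ be the $\mathbb Q$-span of $\{\lambda_k:|k|^2\le n\}$, and define $\tilde V_n$ likewise. By (6), for every large integer $n$,

$$|k|^2\le n\iff\operatorname{Re}\lambda_k<n+\tfrac14\iff\operatorname{Re}\tilde\lambda_k<n+\tfrac14.$$

All eigenvalues have positive real part, so $\lambda_k\in\tilde\Gamma$ gives $V_n\subset\tilde V_n$. The two spaces have the same number of generators, and those of $V_n$ are independent. Hence $V_n=\tilde V_n$, and the $\tilde\lambda_k$ are independent over $\mathbb Q$. In particular, (10) also applies to the competitor.

Now let $|k|^2=n$ be large. Since $\lambda_k\notin V_{n-1}=\tilde V_{n-1}$, its representation as an element of $\tilde\Gamma$ contains some $\tilde\lambda_{k'}$ with $|k'|^2=n$. The remaining summands have total real part less than $1/2$, so by (6) there are none. Thus

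$$\lambda_k=\tilde\lambda_{k'},\qquad |k'|=|k|.$$

**Step 2: $\tilde F_k=F_k$ and $\tilde\zeta_k=\zeta_k$ for large $|k|$.** Comparing the coefficients of $e^{-\lambda_kt}$ shows that $p_k$ and $\tilde p_{k'}$ are parallel. By (6),

$$0=p_k\wedge\tilde p_{k'}=-k\wedge k'+o(1).$$

The entries of $k\wedge k'$ are integers, so $k'=\pm k$ for large $|k|$.

In the general model we have $p_k\zeta_k=\tilde p_{k'}\tilde\zeta_{k'}$. The coefficients of $e^{-2\lambda_kt}$ give

$$Q(k,k)\zeta_k^2=\tilde Q(k',k')\tilde\zeta_{k'}^2.$$

By (11), $Q(k,k)=4ik+o(1)$, and similarly for $\tilde Q$. If $k'=-k$, then $\tilde\zeta_{k'}=-(1+o(1))\zeta_k$, and the last display gives $4ik=-4ik+o(|k|)$. So $k'=k$ for large $|k|$. The parallel vectors $p_k$ and $\tilde p_k$ have the same nonzero product $\lambda_k$ with $ik$. They are therefore equal, and then $\tilde\zeta_k=\zeta_k$.

In the reciprocal model, $\tilde\lambda_k=\lambda_k$ already gives $\tilde F_k=F_k$, and then $\operatorname{Im}\tilde\zeta_k=\operatorname{Im}\zeta_k$. From (11) we find $Q(-l,-m)=-Q(l,m)$, $Q(k,-k)=0$, and

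$$Q(k,k)=4ik\,\frac{\lambda_k(\lambda_{2k}-\lambda_k-|k|^2)}{|k|^2(\lambda_{2k}-2\lambda_k)}\neq0.$$

The coefficient of $e^{-2\lambda_kt}$ is therefore $2iQ(k,k)\operatorname{Re}\zeta_k\operatorname{Im}\zeta_k$. Since $\tilde Q(k,k)=Q(k,k)$ for large $|k|$, (12) gives $\tilde\zeta_k=\zeta_k$.

**Step 3: $\tilde F=F$.** Each low mode is revealed by the interaction of two high modes. Fix $q$, and take $l=(n+1)q$ and $m=-nq$ with $n$ large. Put $\gamma=\lambda_l+\lambda_m$. In the general model, the coefficient of $e^{-\gamma t}$ is $Q(l,m)\zeta_l\zeta_m$. In the reciprocal model it is

$$2iQ(l,m)\operatorname{Im}(\zeta_l\zeta_m)+2iQ(l,-m)\operatorname{Im}(\zeta_l\zeta_{-m}),$$

and the second term involves only high modes. In both cases Step 2 yields $\tilde Q(l,m)=Q(l,m)$.

By nonresonance,

$$iq\cdot(F_l+F_m)=\frac{\lambda_l}{n+1}-\frac{\lambda_m}{n}-|q|^2\neq0.$$

So (11) gives

$$\frac{p_q}{\lambda_q-\gamma}=\frac{\tilde p_q}{\tilde\lambda_q-\gamma}.$$

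Taking the product with $iq$ and using $\gamma\neq0$, we get $\tilde\lambda_q=\lambda_q$. Then $\tilde p_q=p_q$.

**Step 4: $\tilde\mu_0=\mu_0$.** Now that $\tilde F=F$, the coefficients of $e^{-\lambda_kt}$ and $e^{-2\lambda_kt}$ give $\tilde\xi_k=\xi_k$ for every $k$, as in Step 2. By Lemma 11(c), $\delta=\tilde\rho-\rho$ decays faster than every exponential.

We conclude with the Dirichlet quotient argument of Agmon and Nirenberg (1967). We have $\dot\delta_k=-\lambda_k\delta_k+R_k$, where

$$R=-\operatorname{div}\big(\delta\,(F*\tilde\rho)+\rho\,(F*\delta)\big),\qquad \|R\|_{L^2}\le Ce^{-at}\|\delta\|_{H^1}.$$

Suppose that $\delta(0)\ne0$. While $\delta\neq0$, put $\chi=\sum_k\operatorname{Re}\lambda_k|\delta_k|^2/\|\delta\|_{L^2}^2$ and $z_k=(\operatorname{Re}\lambda_k-\chi)\delta_k$. Then

$$\dot\chi\,\|\delta\|_{L^2}^2=-2\|z\|_{L^2}^2+2\operatorname{Re}\langle R,z\rangle\le\tfrac12\|R\|_{L^2}^2\le Ce^{-2at}\chi\|\delta\|_{L^2}^2.$$

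So $\chi$ is bounded, and $\frac d{dt}\log\|\delta\|_{L^2}\ge-\chi-C\sqrt\chi\ge-C$. Thus $\delta$ never vanishes and decays at most exponentially, a contradiction. ∎

## 5 Rates for the interaction kernel

The proof of Theorem 5 does not give a useful rate, because the number of elements of $\Gamma$ with real part at most $\Lambda$ grows faster than any power of $\Lambda$. We now use only the slowest term of each Fourier mode. There are polynomially many of these terms.

### 5.1 The slowest term of each mode

Let $(F,\mu_0)\in\Theta_B$ with $F$ nonresonant. A *decomposition* of $k$ is a finite multiset $\alpha$ of nonzero frequencies, called parts, with sum $k$. Write $|\alpha|$ for the number of parts and $\lambda_\alpha=\sum_{l\in\alpha}\lambda_l$. Let $r_k$ be the minimum of $\operatorname{Re}\lambda_\alpha$, and call a minimizer *optimal*. Using (6), and decomposing into unit vectors, we get

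$$|k|\le2r_k\le K_0|k|,\qquad K_0=2(1+B)\sqrt d. \tag{13}$$

A nonempty sub-multiset of an optimal decomposition has nonzero sum and is itself optimal. It follows that an optimal decomposition has parts of length at most $K_0$, has at most $K_0|k|$ parts, and never contains both $l$ and $-l$.

The optimal decomposition $\alpha(k)$ is unique. Indeed, by nonresonance two of them agree up to the signs of their parts, and the parts whose signs differ would sum to zero. Put $\nu_k=\lambda_{\alpha(k)}$, and call $k$ *primitive* if $\alpha(k)=\{k\}$.

We say that $k$ *carries* the exponents $\lambda_k$ and $\nu_k$. By nonresonance, each exponent is carried by at most $N_0$ frequencies, where:

* $N_0=1$ in the general model;
* $N_0=2^{n_0}$ in the reciprocal model, with $n_0$ the number of pairs $\pm l$ such that $|l|\le K_0$;
* $N_0=2^d$ in the reciprocal model if $\sup_k|W_k|<1/(8d)$.

To check the last case, note that primitive frequencies then satisfy $|l|^2\le4d$. If two parts had $l_j>0>m_j$, replacing them by $l-e_j$ and $m+e_j$ (and dropping zeros) would lower $\lambda_\alpha$ by at least $2-16d\sup|W_k|>0$. So $|k_j|=\sum_{l\in\alpha(k)}|l_j|$, which is determined by $\nu_k$.

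**Proposition 6** (Slowest terms). *Let $\mu_0$ satisfy Assumption 3. For almost every $F$ with $(F,\mu_0)\in\Theta_B$, there are constants $\eta,C,T_2>0$ and numbers $c_k$ with the following properties.*

*(a) $|\rho_k(t)-c_ke^{-\nu_kt}|\le C^{|k|}e^{-(r_k+\eta/2)t}$ for all $k$ and all $t\ge T_2$.*

*(b) $|c_k|\ge\exp(-CK^d\log^2K)$ for all large $K$ and all $|k|\le K$.*

*(c) For all large $K$, distinct elements of $\{\lambda_k,\nu_k:|k|\le K\}$ are at distance at least $K^{-C}$.*

*Proof.* **(a)** The excess $\operatorname{Re}\lambda_\alpha-r_{\sum\alpha}$, with $r_0=0$, is nonnegative and does not decrease when parts are added. Consider multisets of primitive frequencies, of which there are finitely many kinds. By Dickson's lemma, those with positive excess have finitely many minimal elements under inclusion. (This is the finite test set argument of integer programming; see Graver, 1975.) Hence there is $\eta>0$ such that each pair with $l+m=k$ satisfies one of two alternatives:

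* $\alpha(k)$ is the union of $\alpha(l)$ and $\alpha(m)$, in which case we call $(l,m)$ a *splitting* of $k$;
* $r_l+r_m\ge r_k+\eta$.

After decreasing $\eta$, we also have $\operatorname{Re}\lambda_k-r_k\ge\eta|k|^2$ for non-primitive $k$.

The functions $y_k(u)=e^{\nu_ku}\rho_k(T_2+u)$ solve

$$\dot y_k=-(\lambda_k-\nu_k)y_k-\sum_{l+m=k}(ik\cdot F_l)\,e^{-(\nu_l+\nu_m-\nu_k)u}y_ly_m.$$

The bilinear term in Duhamel's formula is bounded in the norm $\sum_k\sup_{u\ge0}|y_k(u)|$. For non-primitive $k$ this follows from the damping $\eta|k|^2$. For primitive $k$ it follows because $|k|\le K_0$ and there are no splittings. The initial data are small if $T_2$ is large, so Picard iteration and uniqueness give $\sum_k\sup_u|y_k(u)|\le1$.

We claim that $|y_k(u)-y_k(\infty)|\le C_1^{|\alpha(k)|}e^{-\eta u/2}$ for some $C_1$. For primitive $k$ this holds because $|\dot y_k|\le Ce^{-\eta u}$. For other $k$ we use induction on $|\alpha(k)|$. The sum in the equation differs from its limit by at most $C|k|C_1^{|\alpha(k)|-1}e^{-\eta u/2}$, and the damping absorbs the factor $|k|$. This proves the claim if $C_1$ is large.

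Now (a) follows, with $c_k=e^{\nu_kT_2}y_k(\infty)$. For primitive $k$ we have $c_k=\xi_k$, and otherwise

$$(\lambda_k-\nu_k)c_k=-\sum_{\text{splittings }(l,m)}(ik\cdot F_l)\,c_lc_m. \tag{14}$$

**(b)** Let $\mathcal D_K$ be the set of multisets that equal $\alpha(k)$ for some $|k|\le K$ and some nonresonant kernel occurring in $\Theta_B$. This set is deterministic and has at most $K^C$ elements. By uniqueness of optimal decompositions, distinct sub-multisets $\alpha'$ of an element of $\mathcal D_K$ have distinct sums $k'$.

By (14), $c_k=\Psi_{\alpha(k)}(F)\prod_{l\in\alpha(k)}\xi_l$. Here the rational functions $\Psi_\alpha$ equal $1$ when $|\alpha|=1$, and otherwise

$$(\lambda_k-\lambda_\alpha)\Psi_\alpha=-\sum_{\emptyset\ne\alpha'\subsetneq\alpha}(ik\cdot F_{k'})\,\Psi_{\alpha'}\Psi_{\alpha\setminus\alpha'}.$$

To see that $\Psi_\alpha\not\equiv0$, evaluate it at $F=-\nabla W$, where $W_{\pm l}=-1$ for $l\in\alpha$ and all other coefficients vanish. A sum of two or more parts is not primitive, so it is not one of the frequencies $\pm l$. The recursion becomes

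$$|k|^2\Psi_\alpha=\sum_{\text{distinct }l\in\alpha}(k\cdot l)\,\Psi_{\alpha\setminus\{l\}}.$$

Its solution is $\Psi_\alpha=1/\prod_l\alpha_l!$, where $\alpha_l$ is the multiplicity of $l$.

Unfolding the recursion writes $\Psi_\alpha$ as a sum over binary trees. In each tree a given $\alpha'$ occurs at most $|\alpha|/|\alpha'|$ times. So a common denominator is

$$\Delta_\alpha=\prod_{\alpha'\subseteq\alpha,\ |\alpha'|\ge2}(\lambda_{k'}-\lambda_{\alpha'})^{\lfloor|\alpha|/|\alpha'|\rfloor}.$$

The product $\Delta_\alpha\Psi_\alpha$ is a nonzero polynomial in the coordinates of $F$, with coefficients in $\mathbb Z[i]$. Since $|\alpha'|\ge|k'|/K_0$, its degree is at most

$$D=CK\sum_{|k'|\le K_0K}|k'|^{-1}\le CK^d\log K.$$

The coordinates involved have densities bounded by $K^C$. Apply Lemma 13 with $u$ a large negative power of $K$, take a union bound over $\mathcal D_K$, and use the Borel–Cantelli lemma. Almost surely, $|\Delta_\alpha\Psi_\alpha|\ge K^{-CD}$ for all large $K$ and all $\alpha\in\mathcal D_K$.

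Finally, $|\Delta_\alpha|\le K^{CD}$, and $\prod_{l\in\alpha(k)}|\xi_l|\ge e^{-CK}$ by Theorem 4. This proves (b).

**(c)** Apply Lemma 13 in the same way to the nonzero differences of the affine functions $\lambda_k$, $|k|\le K$, and $\lambda_\alpha$, $\alpha\in\mathcal D_K$. ∎

### 5.2 Stability

Put $\beta_*=\arctan\frac1{2B}$ in the general model and $\beta_*=\pi/2$ in the reciprocal model. Let

$$\theta_*=\Big(1+d+\frac{\pi d}{2\beta_*}\Big)^{-1}.$$

In the reciprocal model, $\theta_*=1/(2d+1)$.

**Theorem 7** (Stability). *Let $\mu_0$ satisfy Assumption 3, let $N\ge N_0$, and let $0<\theta<\theta_*$. For almost every $F$ with $(F,\mu_0)\in\Theta_B$ and almost all initial positions, there is $C$ with the following property. If a pair $(\tilde F,\tilde\mu_0)\in\Theta_B$ has trajectories with*

$$\max_{n\le N}\ \sup_{t\in I}|\tilde X^n_t-X^n_t|\le\varepsilon\le\tfrac12,$$

*then $\|\tilde F-F\|_{L^2}\le C(\log1/\varepsilon)^{-\theta s}$.*

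The idea is to show that, at large times, the difference between the two solutions decays much faster than the slowest term of $\rho_k$. This forces $\tilde F_k-F_k$ to be small.

*Proof.* Choose $\beta<\beta_*$ and $\iota>0$ with $1/\theta>1+(d+\iota)(1+\pi/(2\beta))$. For an integer $K$, put

$$\tau=K^{d+\iota},\qquad L=\tau/K,\qquad b=\min(a,\eta/4).$$

We consider $K_*\le K\le(\log1/\varepsilon)^\theta$, where $K_*$ is large and does not depend on the competitor or on $\varepsilon$. We write $x\lesssim y$ for $x\le e^{o(\tau)}y$ as $K\to\infty$, uniformly in the competitor. Factors of size $\exp(CK^d\log^2K)$ are absorbed by this notation.

By Lemma 12 and the choice of $\iota$,

$$|\tilde X^n_t-X^n_t|+\big|\tfrac{d}{dt}(\tilde X^n_t-X^n_t)\big|\le e^{-K\tau}\qquad(\tau\le t\le3\tau). \tag{15}$$

Let $G=\tilde F-F$. We will prove the implication

$$\max_{|k|\le\sqrt K}|G_k|\le e^{-\tau}\quad\Longrightarrow\quad\max_{|k|\le bK/(4K_0)}|G_k|\le e^{-bK\tau/5}. \tag{16}$$

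This is enough. By Theorem 5 and compactness, the hypothesis of (16) holds at $K=K_*$ once $\varepsilon$ is small. The conclusion at $K$ implies the hypothesis at $K+1$. So the conclusion holds at $K=\lfloor(\log1/\varepsilon)^\theta\rfloor$, and the remaining frequencies contribute at most $CK^{-s}$ to $\|G\|_{L^2}$. Larger values of $\varepsilon$ are covered by increasing $C$.

From now on we assume the hypothesis of (16).

**Step 1: equations for the difference.** Put $\delta=\tilde\rho-\rho$, $g=G*\rho$ and

$$E(t)=\sum_{|k|\le K}\big(|\delta_k(t)|+|g_k(t)|\big).$$

By (7) and (8),

$$\dot\delta_k=-\tilde\lambda_k\delta_k-ik\cdot g_k-ik\cdot R_k,\qquad \tilde v-v=\sum_{|k|\le K}(g_k+\tilde p_k\delta_k)e^{ik\cdot x}+R'. \tag{17}$$

Here $R=\delta\,(\tilde F*\tilde\rho)+\rho\,(\tilde F*\delta+g)$. The term $R'$ collects the modes $|k|>K$ of the linear part of (8) and the difference of the nonlinear parts. By (9), for $t\ge\tau$,

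$$\|R\|_{A^0}+\|R'\|_\infty\le CKe^{-a\tau}E(t)+Ce^{-aK\tau}. \tag{18}$$

Fix $t'\in[\tau,2\tau-L]$ and write $t=t'+u$ with $0\le u\le L+1$. By Proposition 6(a,b),

$$\rho_k(t)=c_ke^{-\nu_kt}\big(1+O(e^{-b\tau})\big)\qquad(|k|\le K). \tag{19}$$

Hence $g_k(t)=g_k^\circ(u)(1+O(e^{-b\tau}))$, where $g^\circ_k(u)=g_k(t')e^{-\nu_ku}$.

Duhamel's formula in (17), together with (18), gives

$$\sup_uE(t'+u)\le CKE(t')+CK^2e^{-a\tau}\sup_uE(t'+u)+CKe^{-aK\tau}.$$

The middle term can be absorbed on the left. Therefore

$$e^{-b\tau}\sup_uE(t'+u)\lesssim\omega:=e^{-b\tau}E(t')+e^{-bK\tau},$$

and the right side of (18) is also $\lesssim\omega$.

**Step 2: reduction to an exponential sum.** For $|k|\le\sqrt K$, define $\delta_k^\circ$ and $w_k$ on $[0,\infty)$ by

$$\dot\delta^\circ_k=-\lambda_k\delta_k^\circ-ik\cdot g_k^\circ,\qquad \delta^\circ_k(0)=\delta_k(t'),\qquad w_k=g_k^\circ+p_k\delta_k^\circ.$$

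For $\sqrt K<|k|\le K$ we have $|\tilde\lambda_k-\nu_k|\ge|k|$, and we define

$$\delta_k^\circ=-\frac{ik\cdot g_k^\circ}{\tilde\lambda_k-\nu_k},\qquad w_k=g_k^\circ+\tilde p_k\delta^\circ_k.$$

In both cases,

$$\dot\delta_k^\circ=-ik\cdot w_k. \tag{20}$$

We claim that

$$|\delta_k(t'+u)-\delta_k^\circ(u)|+|g_k(t'+u)-g_k^\circ(u)|\lesssim\omega\qquad(L\le u\le L+1). \tag{21}$$

For $|k|\le\sqrt K$, this follows from Duhamel's formula, Step 1, and the hypothesis $|G_k|\le e^{-\tau}$. For larger $|k|$, the function $\delta^\circ_k$ solves $\dot\delta_k^\circ=-\tilde\lambda_k\delta_k^\circ-ik\cdot g_k^\circ$, with an initial error of at most $E(t')$. By time $L$ this error is damped by $e^{-KL/2}=e^{-\tau/2}$. This proves (21).

By (15) and the Lipschitz bound on $\tilde v$, we have $|(\tilde v_t-v_t)(X_t^n)|\le Ce^{-K\tau}$. Also $|X_t^n-x_\infty^n|\le Ce^{-a\tau}$. Inserting these bounds and (21) into (17) gives

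$$\Big|\sum_{|k|\le K}e^{ik\cdot x^n_\infty}\,w_k(L+u)\Big|\lesssim\omega\qquad(0\le u\le1,\ n\le N). \tag{22}$$

**Step 3: separating the modes.** By construction,

$$w_k(L+u)=\sum_{\gamma\in\{\lambda_k,\nu_k\}}P_{k,\gamma}(u)e^{-\gamma u},$$

with polynomials $P_{k,\gamma}$ of degree at most one. Only exponents of the true kernel appear. There are at most $CK^d$ of them, and they are separated by Proposition 6(c). So Lemma 14 and (22) show that, for each $\gamma$ and $n$, the coefficients of

$$\sum_{|k|\le K,\ k\text{ carries }\gamma}e^{ik\cdot x_\infty^n}P_{k,\gamma}$$

are $\lesssim\omega$.

In the general model this sum has one term. In the reciprocal model it has $r\le N_0$ terms, and we use the particles $n\le r$. Up to a unimodular factor, $\det(e^{ik\cdot x^n_\infty})$ is a nonzero integer polynomial of degree at most $CK$ in the variables $\exp(ix^n_{\infty,j})$. These variables are independent and uniform on the circle. By Lemma 13 and the Borel–Cantelli lemma, almost surely all these determinants have modulus at least $e^{-CK\log K}$ for large $K$, and Cramer's rule applies.

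In both models, then, the coefficients of each $P_{k,\gamma}$ are $\lesssim\omega$. By (20),

$$|\delta_k^\circ(L)|=\Big|\int_L^\infty ik\cdot w_k(u)\,du\Big|\lesssim\omega.$$

The definition of $w_k$ now gives $|g_k^\circ(L)|\lesssim\omega$. By (21), $E(t'+L)\lesssim\omega$. For $K\ge K_*$ this yields

$$E(t'+L)\le e^{-b\tau/2}E(t')+e^{-bK\tau/2}.$$

**Step 4: iteration.** Applying this inequality $K$ times, starting from $t'=\tau$, gives $E(2\tau)\le Ce^{-bK\tau/2}$. By (19), (13) and Proposition 6(b),

$$|G_k|\le\frac{E(2\tau)}{|\rho_k(2\tau)|}\lesssim e^{K_0|k|\tau-bK\tau/2}.$$

For $|k|\le bK/(4K_0)$, this proves (16). ∎

### 5.3 Convergence of the estimator

**Theorem 8** (Rates for $\hat F$). *Let $\mu_0$ satisfy Assumption 3, fix $N$, and let $0<\theta<\theta_*$. For almost every $F$ with $(F,\mu_0)\in\Theta_B$ and almost all initial positions, the following hold as $M\to\infty$. Probabilities and expectations refer to the noise.*

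*(a) For every $N\ge1$ and $\sigma\ge0$, $(\hat F,\hat\mu_0)\to(F,\mu_0)$ in $H^1\times A^1$, in probability.*

*(b) If $N\ge N_0$ and $\sigma=0$, then $\|\hat F-F\|_{L^2}\le Ch^{\theta s}$.*

*(c) If $N\ge N_0$ and $\sigma>0$, then $\mathbb E\|\hat F-F\|_{L^2}^2\le C(\log M)^{-2\theta s}$.*

*Proof.* Let $f^n$ be the fitted trajectory minus $X^n$. By Lemma 10, $f^n$ is holomorphic and bounded by $C$ on a disc of fixed radius about each $t\in I$.

Suppose that $\sigma=0$. Then $f^n$ vanishes at every $t_j$. At least $c/h$ of these points lie in the concentric disc of half the radius. Jensen's formula gives $\sup_I|f^n|\le C2^{-c/h}$, and Theorem 7 gives (b).

Suppose that $\sigma>0$. The definition of the estimator and summation by parts give

$$\sum_{j,n}|f^n(t_j)|^2\le2\sigma\sum_{j,n}\epsilon_{j,n}\cdot f^n(t_j)\le C\max_{j,n}\Big|\sum_{j'\le j}\epsilon_{j',n}\Big|.$$

By Kolmogorov's inequality, the maximum is at most $M^{3/4}$ outside an event of probability $CM^{-1/2}$. Since $f^n$ is bounded and Lipschitz, off this event

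$$\sup_I|f^n|^3\le C\int_I|f^n|^2\le Ch\sum_j|f^n(t_j)|^2+Ch\le CM^{-1/4}.$$

Theorem 7 and the boundedness of $\Theta_B$ give (c).

In both cases $\sup_I|f^n|\to0$ in probability. So (a) follows from Theorem 5 and compactness. ∎

The next result shows that rates of these two types are to be expected. Its first part concerns typical kernels, and its second is a worst-case statement.

**Proposition 9** (Lower bounds). *Fix $\mu_0$ with $(0,\mu_0)\in\Theta_B$, and let $\mathcal K_B=\{F:(F,\mu_0)\in\Theta_B\}$. The number $N$ may grow with $M$.*

*(a) Let $\sigma>0$ and let $\mu_0$ be a trigonometric polynomial. For any estimators $\check F$ and any $u_M\to0$,*

$$\int_{\mathcal K_B}\mathbb P_F\Big(\|\check F-F\|_{L^2}\le u_M\big(\log(NM)\big)^{-s_1}\Big)\,d\mathbb G(F)\to0.$$

*(b) Let $\sigma=0$ and fix the initial positions. There are two kernels in $\mathcal K_B$, at $L^2$ distance at least $c(NM)^{-s/d}$, that produce the same data.*

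*Proof.* (a) Let $k=\lceil C_1\log(NM)\rceil e_1$, and let $F^0\in\mathcal K_B$ be $F$ with the modes $\pm k$ deleted. By Lemma 10(a), the solution $\rho^0$ for $F^0$ satisfies $\|(F-F^0)*\rho^0\|_{A^1}\le Ce^{-c|k|}$ on $[0,T]$. Duhamel's formula and Gronwall's inequality give the same bound for the difference of the two solutions in $A^1$. It then holds for the velocities and for the trajectories.

The Kullback–Leibler divergence between $\mathbb P_F$ and $\mathbb P_{F^0}$ is therefore at most $CNMe^{-2c|k|}$, which tends to zero if $C_1$ is large. So we may replace $\mathbb P_F$ by $\mathbb P_{F^0}$. Then $\check F_k$ is independent of $F_k$, which is Gaussian of scale $|k|^{-s_1}$. The integral is at most $Cu_M+o(1)$.

(b) Take $K=C(NM)^{1/d}$, so that the trigonometric polynomials of degree at most $K$ in $\mathcal H$ form a space of dimension greater than $dN(M+1)$. Its $L^2$ sphere of radius $cK^{-s}$ lies in $\mathcal K_B$. By the Borsuk–Ulam theorem, two antipodal points of this sphere give the same data. ∎

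## 6 Regularity estimates of $\mu_t$

Fix $0<\beta<\beta_*$ and let $\Sigma=\{t\in\mathbb C:|\arg t|\le\beta\}$.

**Lemma 10** (Analyticity and decay). *Every pair in $\Theta_B$ has a unique global solution. The following hold with constants that are uniform on $\Theta_B$.*

*(a) For all $t\ge0$, $\|\mu_t\|_{A^2}\le C$ and $\mu_t\ge1/C$, and (9) holds. For a fixed trigonometric polynomial $\mu_0$, we also have $\sup_{t\ge0}|\rho_k(t)|\le Ce^{-c|k|}$.*

*(b) The solution and its trajectories are analytic in $t>0$. There is a connected complex neighborhood $U$ of $[T_0,T_1+1]\supset I$ such that $X$ and $\dot X$ extend holomorphically to $U\cup(T_1+\Sigma)$, where they are bounded by $C$. The path $X|_I$ depends continuously on $(F,\mu_0,X_0)$.*

*(c) For fixed $\mu_0$, the map $F\mapsto\rho(t)$ extends holomorphically to a connected open neighborhood $\mathcal U$ of $\mathcal K$ in the complexification of $\mathcal H$. On $\mathcal U$ we have $\operatorname{Re}\lambda_k\ge|k|^2/3$, and the $A^2$ bound and (9) hold with locally uniform constants.*

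*Proof.* **Local solutions.** We use exponentially weighted Fourier norms, in the manner of Foias and Temam (1989). By (6) and the choice of $\beta$, there is $a_0\in(0,1]$ with $\operatorname{Re}(\lambda_kt)\ge2a_0|k|^2|t|$ on $\Sigma$. For $j\in\{0,1,2\}$, consider the norm

$$\sum_k|k|^j\sup_{t\in\Sigma,\ |t|\le t_*}e^{a_0|k||t|}|\rho_k(t)|.$$

Write (7) in Duhamel form along rays. The bilinear term has norm at most

$$C\sup_k|k|\int_0^{t_*}e^{-a_0|k|^2u}\,du\le C\min(1,\sqrt{t_*}).$$

So Picard iteration converges for bounded data in $A^j$ when $t_*$ is small, and for small data when $t_*=\infty$. The same argument works for complex kernels near $F$ in $H^1$, and the solution is holomorphic in time, kernel and data. If $\mu_0$ is a trigonometric polynomial, we may add a weight $e^{|k|}$. Uniqueness in $C([0,t_*];A^0)$ follows from the heat estimate $\|e^{t\Delta}\operatorname{div}f\|_{A^0}\le Ct^{-1/2}\|f\|_{A^0}$ and Gronwall's inequality.

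**Global bounds.** For real data, the maximum principle gives $\mu_t\ge e^{-Ct}/B$. Mass is conserved, so

$$\|F*\mu_t\|_{A^0}\le C\|\rho(t)\|_{L^1}\le2C.$$

By the heat estimate, $\|\mu_t\|_{A^0}$ grows by at most a constant factor per unit time. Hence the solution is global, and

$$\|\rho(t+1)\|_{A^0}\le e^{-1}\|\rho(t)\|_{A^0}+C\big(1+\|\rho(t)\|_{A^0}\big)\sup_{[t,t+1]}\|\rho\|_{L^1}. \tag{23}$$

Next we use the standard entropy method (compare Carrillo et al., 2020). Let $\mathcal I=\int|\nabla\mu_t|^2/\mu_t$. Since $|k|^2|\rho_k|^2\le\|\nabla\mu_t\|_{L^1}^2\le\mathcal I$,

$$\frac d{dt}\int\mu_t\log\mu_t=-\mathcal I+\sum_k(|k|^2-\operatorname{Re}\lambda_k)|\rho_k|^2\le-(1-\kappa(F))\,\mathcal I.$$

The logarithmic Sobolev and Pinsker inequalities give $\|\rho(t)\|_{L^1}\le Ce^{-ct}$. By (23), $\|\rho(t)\|_{A^0}\to0$ uniformly on $\Theta_B$.

Restart the iteration with $t_*=\infty$ at a time $T'$ when the solution is small. Take $a=a_0/4$ and $T_1\ge\max(2T',T)$ large. For $t\in T_1+\Sigma$ we have $|t-T'|\ge|t|/2$, so (9) holds on this whole sector, with $|t|$ in the exponent. The rest of (a) follows from the local solutions, restarted at real times.

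**Trajectories.** On $(T_1+\Sigma)\times\{|\operatorname{Im}x|<2\}$, the field $v$ is holomorphic and $O(e^{-a|t|})$. If $T_1$ is large, Picard iteration solves (2) on the whole sector, with $|X_t-X_{T_1}|<1$.

For any compact interval $J\subset(0,\infty)$, the local solutions show that $\mu$ is holomorphic, bounded, and bounded away from zero on a uniform complex neighborhood of $J\times\Pi^d$. The existence theorem for holomorphic differential equations gives the remaining analyticity in (b). Continuity follows because $\rho\in C([0,T];A^1)$ depends continuously on the pair, and $v$ is uniformly Lipschitz in $x$.

**Complex kernels.** The construction uses finitely many local steps and one small-data step. Each is stable under small complex perturbations of $F$. So we can take $\mathcal U$ to be a union of small balls centered on the convex set $\mathcal K$. ∎

The next lemma follows the scheme of Foias and Saut (1987) and Hoang (2021). We arrange it so that it remains uniform in $F$ across resonances.

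**Lemma 11** (Expansions). *Fix $\mu_0$ satisfying Assumption 2.*

*(a) For $F\in\mathcal U$, $\rho$ has an expansion in $A^2$, with exponents in $\Gamma$ and coefficients that are trigonometric polynomials in $x$. The exponents of $S_k$ lie in $\Gamma_2$. For $F\in\mathcal K$, $\dot X$ has an expansion with exponents in $\Gamma$.*

*(b) $\mathcal L[S_k](z)$ is jointly holomorphic in $(F,z)$ for $z\notin\Gamma_2$. On the connected open set $\mathcal U_k=\{F\in\mathcal U:\lambda_k\notin\Gamma_2\}$,*

$$\mathcal L[\rho_k](z)=\frac{\rho_k(0)+\mathcal L[S_k](z)}{\lambda_k-z},\qquad \xi_k=\rho_k(0)+\mathcal L[S_k](\lambda_k).$$

*(c) Let $F\in\mathcal K$ have eigenvalues that are independent over $\mathbb Q$. Then the coefficients in the expansion of $\rho$ are constant in time and are determined by $F$ and $(\xi_k)$. Moreover, (10) holds.*

*Proof.* (a) Work near a fixed $F^0\in\mathcal U$. Let $\mathcal A$ be the class of functions $u^\top e^{-tH}w$, where the vectors $u,w$ and the triangular matrix $H$ are holomorphic in $F$, and each diagonal entry of $H$ is a sum of eigenvalues. These functions are $O(e^{-at})$, locally uniformly in $F$.

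The class $\mathcal A$ is closed under sums. It is closed under products, by taking Kronecker sums, and products have diagonal entries in $\Gamma_2$. It is also closed under solving $\dot y=-\lambda_ky+f$, by adding a row and a column to $H$.

We claim that for each $\Lambda$, uniformly near $F^0$, $\rho$ is a trigonometric polynomial with coefficients in $\mathcal A$, up to $O(e^{-\Lambda t})$ in $A^2$. For $\Lambda=a$ this is (9).

Suppose that the claim holds for $\Lambda$. Then $S_k$ is a sum of products of elements of $\mathcal A$, plus a remainder $r=O(e^{-(\Lambda+a)t})$ that is holomorphic in $F$. If $\operatorname{Re}\lambda_k(F^0)<\Lambda+a$, the contribution of $r$ to $\rho_k$ is

$$e^{-\lambda_kt}\int_0^\infty e^{\lambda_ku}r(u)\,du+O(e^{-(\Lambda+a)t}).$$

Otherwise the contribution is $O(e^{-(\Lambda+a/2)t})$. The modes $|k|>\Lambda/a+1$ are negligible by (9). So the claim holds for $\Lambda+a/2$, and hence for all $\Lambda$.

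By (8), $v$ has a similar expansion in the uniform norm. We have

$$X_t-x_\infty=-\int_t^\infty v_u(X_u)\,du.$$

If $X-x_\infty$ is expanded to order $\Lambda$, then Taylor's formula at $x_\infty$, applied to the coefficients of $v$, expands $\dot X$ to order $\Lambda+a$. Integration does the same for $X-x_\infty$. Induction completes (a).

(b) The Laplace transform of $u^\top e^{-tH}w$ is $u^\top(H-z)^{-1}w$. That of the remainder is jointly holomorphic for $\operatorname{Re}z<\Lambda$. This proves the first assertion, and the two formulas follow from (7). The set $\mathcal U_k$ is connected because its complement in $\mathcal U$ is a locally finite union of complex affine hyperplanes.

(c) Under independence, no eigenvalue lies in $\Gamma_2$. For $\gamma\ne\lambda_k$, equation (7) shows that the coefficient of $e^{-\gamma t}$ in $\rho_k$ is the one in $S_k$ divided by $\lambda_k-\gamma$, provided the latter is constant. Induction on the number of summands of $\gamma$ proves the first assertion. It also gives

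$$\rho_k\sim\xi_ke^{-\lambda_kt}-\sum_{l+m=k}\frac{ik\cdot F_l}{\lambda_k-\lambda_l-\lambda_m}\,\xi_l\xi_m\,e^{-(\lambda_l+\lambda_m)t}+\cdots.$$

Insert this into (8) at the point

$$X_t\sim x_\infty-\sum_m\lambda_m^{-1}p_m\zeta_me^{-\lambda_mt}+\cdots,$$

and symmetrize in $l$ and $m$. The term $\rho\nabla\rho$ produces the first term of (11). The displacement $X_t-x_\infty$ produces the next two. The second-order part of $\rho_k$ produces the last. ∎

## 7 Technical lemmas

**Lemma 12** (Continuation). *Suppose that trajectories of two pairs in $\Theta_B$ have a difference $f$ with $\sup_I|f|\le\varepsilon\le1$. Then*

$$|f(t)|+|\dot f(t)|\le C\exp\big(-c\,t^{-\pi/(2\beta)}\log(1/\varepsilon)\big)\qquad(t\ge T_1+2).$$

*Proof.* The two-constants theorem states that a holomorphic function bounded by $C\ge1$ on a domain, and by $\varepsilon$ on part of its boundary, is bounded by $C\varepsilon^\omega$. Here $\omega$ is the harmonic measure of that part.

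Apply it on $U\setminus I$, using Lemma 10(b). Together with Cauchy's estimate, this gives $|f|+|\dot f|\le C\varepsilon^c$ on $[T_1,T_1+1]$.

The map $z=(t-T_1)^{\pi/(2\beta)}$ sends $T_1+\Sigma$ to the right half-plane. Seen from a real point $z>1$, the slit $[0,1]$ has harmonic measure $\frac2\pi\arctan\big((z^2-1)^{-1/2}\big)\ge c/z$. Apply the theorem again, to $f$ and to $\dot f$. ∎

**Lemma 13** (Small values of polynomials). *Let $Z_1,\dots,Z_n$ be independent complex random variables with $\mathbb P(|Z_j-z|<u)\le Ju$ for all $j$, $z$ and $u$. Let $P\ne0$ have coefficients in $\mathbb Z[i]$ and degree at most $D$. Then, for $0<u\le1$,*

$$\mathbb P\big(|P(Z_1,\dots,Z_n)|<u^D\big)\le DJu.$$

*Proof.* We use induction on $n$. For $n=0$, a nonzero Gaussian integer has modulus at least one.

Let $P$ have degree $r$ in $Z_1$, with leading coefficient $P_1(Z_2,\dots,Z_n)$ of degree at most $D-r$. By induction, $|P_1|\ge u^{D-r}$ outside an event of probability $(D-r)Ju$. Condition on such values of $Z_2,\dots,Z_n$, and factor $P=P_1\prod_{j\le r}(Z_1-z_j)$. Then $|P|<u^D$ forces $|Z_1-z_j|<u$ for some $j$, which has probability at most $rJu$. ∎

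The last lemma is a quantitative form of Prony's method.

**Lemma 14** (Exponential sums). *Let $f(u)=\sum_{j=1}^nP_j(u)e^{-\gamma_ju}$, where each $P_j$ has degree at most one. Suppose that $J\ge\max(n,2)$, that $|\gamma_j|\le J$, and that $|\gamma_j-\gamma_{j'}|\ge1/J$ for $j\ne j'$. Then the coefficients of every $P_j$ are bounded by $J^{Cn}\sup_{[0,1]}|f|$, with $C$ an absolute constant.*

*Proof.* Put $z_j=e^{-\gamma_j/(2J)}$. Then $1/2\le|z_j|\le2$ and $|z_j-z_{j'}|\ge cJ^{-2}$. Let $\mathsf S$ be the shift on sequences, and apply $\prod_{j'\neq j}(\mathsf S-z_{j'})^2$ to the sequence $r\mapsto f(r/(2J))$.

This operator annihilates every term except the $j$-th. On the span of $z_j^r$ and $rz_j^r$, it acts by a triangular matrix whose inverse has norm at most $J^{Cn}$. The values of the resulting sequence at $r=0,1$ involve only values of $f$ in $[0,1]$, and are bounded by $9^n\sup_{[0,1]}|f|$. These two values determine $P_j$, with the stated bound. ∎
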